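# Relative Star Height and an Infinite Hierarchy in Distributional Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa and Yoshinaka (2023) learn context-free languages from positive data and membership queries by describing nonterminals with extended regular expressions over quotients of the target language. They ask whether the Kleene star is ever needed. We show that every additional level of nesting of stars lets their learner reach new languages, already over two letters and even when all regular languages are available for free. The proof rests on a lower bound for generalized star height relative to an oracle. We also show that the generalized star-height hierarchy is strict at every level relative to any nonregular language consisting of the strings equal to the identity in a monoid. This includes the Dyck language and the word problem of every infinite finitely generated group. In contrast, the hierarchy without an oracle was recently shown to collapse.

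**Keywords:** distributional learning; membership queries; generalized star height; extended regular closure; star-free closure; word problems

## 1. Introduction

A distributional learner of the dual kind (Clark and Yoshinaka, 2016; Kanazawa, 2023) builds a context-free grammar from nonterminals that come with meanings. Each nonterminal $B$ describes a set $X_B$ of strings, and membership in this set can be settled by asking the oracle for the target language $L$. The start symbol describes $L$ itself. The learner keeps a production $B_0 \to w_0 B_1 w_1 \dots B_n w_n$ for as long as its data do not refute the inclusion

$$X_{B_0} \supseteq w_0\, X_{B_1}\, w_1 \dots X_{B_n}\, w_n. \tag{1}$$

The reach of the method is therefore a matter of definability. The target must have some grammar whose inclusions (1) are satisfied by sets that the learner can describe.

Descriptions are built from the quotients $u\backslash L/v = \{\, x \mid uxv \in L \,\}$. The operations allowed have grown from intersection (Kanazawa and Yoshinaka, 2017) to all Boolean operations (Kanazawa and Yoshinaka, 2021), and then to Boolean operations with concatenation and Kleene star (Kanazawa and Yoshinaka, 2023). The last choice defines a class of context-free languages called **EXREG**. The examples showing that it exceeds the earlier classes need no stars. Kanazawa and Yoshinaka (2023, Section 5) leave open whether stars add anything.

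In this paper we answer that question. Let $\mathbf{EXREG}^{(h)}$ be the class obtained when stars may be nested at most $h$ deep. We prove that, over a two-letter alphabet,

$$\mathbf{EXREG}^{(0)} \subsetneq \mathbf{EXREG}^{(1)} \subsetneq \mathbf{EXREG}^{(2)} \subsetneq \cdots \tag{2}$$

(Theorem 12). The separations persist when every regular language counts as having height zero. Thus the necessary stars are those applied to the answers of the oracle.

The classical theory of star height cannot supply (2). Without complement, the height of regular languages is unbounded (Eggan, 1963; Dejean and Schützenberger, 1966). With complement, one meets the generalized star-height problem (see Pin et al., 1992). No regular language is known to require height two, and a recent preprint shows that height three always suffices (OpenAI, 2026).

We show that one nonregular atom can change this completely. Let $W$ be the set of strings that a morphism into a monoid sends to the identity. If $W$ is not regular, then extended regular expressions with an atom for $W$ form a strict hierarchy by star height (Theorem 9). In particular, star height relative to the word problem of a finitely generated group is bounded exactly when the group is finite. We know of no earlier example of a language relative to which generalized star height is unbounded.

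The hard strings encode formulas in which parity gates alternate with gates comparing two binary numbers. The oracle matches corresponding digits, so comparison costs no star, while parity costs one. For the lower bound we divide an expression into star-free layers and rational layers. A star-free layer is a circuit of constant depth and cannot compute parity. A rational layer has small nondeterministic communication complexity and cannot compare numbers. Each layer can thus be deceived by one more level of gates. Constructing indistinguishable inputs level by level is a familiar strategy, used for example by Bojańczyk et al. (2006) for pebble automata on trees. To pass from expressions to arbitrary grammars, we adapt the device by which Kanazawa and Yoshinaka (2023, Theorem 10) conceal part of a language from all short contexts.

## 2. Basic Definitions and Properties

### 2.1. Relative Star Height

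Let $\mathcal L$ be a class of languages over a finite alphabet. We write $\mathrm{SF}(\mathcal L)$ for the closure of $\mathcal L$ and the finite languages under Boolean operations and concatenation. We write $\mathrm{Rat}(\mathcal L)$ for their closure under union, concatenation and star. By Kleene's theorem, the members of $\mathrm{Rat}(\mathcal L)$ are the languages accepted by finite automata whose transitions are labeled by finite languages and members of $\mathcal L$. A transition reads any string in its label.

With $\mathrm{REG}$ the class of regular languages, define

$$
\begin{aligned}
H_0(\mathcal L) &= \mathrm{SF}(\mathcal L), &
H_{h+1}(\mathcal L) &= \mathrm{SF}\big(H_h(\mathcal L) \cup \{\, K^* \mid K \in H_h(\mathcal L) \,\}\big),\\
R_0(\mathcal L) &= \mathrm{SF}(\mathcal L \cup \mathrm{REG}), &
R_{h+1}(\mathcal L) &= \mathrm{SF}\big(\mathrm{Rat}(R_h(\mathcal L))\big).
\end{aligned}
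$$

The class $H_h(\mathcal L)$ consists of the languages of *star height at most $h$ relative to* $\mathcal L$. The union of these classes is the *extended regular closure* of $\mathcal L$. We omit braces when $\mathcal L$ is a singleton. Since

$$H_h(\mathcal L \cup \mathrm{REG}) \subseteq R_h(\mathcal L),$$

we prove upper bounds for $H_h$ and lower bounds for $R_h$. Recall that $A^*$ is star-free for every subset $A$ of the alphabet.

We need two lemmas on changes of alphabet. Fix a nonerasing morphism $\kappa\colon \Theta^* \to \Sigma^*$ and a set $V \subseteq \Theta^*$ closed under substring. The strings $\kappa(c)$, for $c \in \Theta$, are the *code words*. For $K \subseteq \Sigma^*$, a suffix $u$ of a code word, and a prefix $v$ of a code word, put

$$K_{u,v} = \{\, w \in \Theta^* \mid u\,\kappa(w)\,v \in K \,\}.$$

Prefixes and suffixes may be empty or whole. We say that $K$ *pulls back to* a class $\mathcal M$ if every $K_{u,v}$ coincides on $V$ with a member of $\mathcal M$.

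**Lemma 1** *Suppose that every member of $\mathcal L$ pulls back to $R_0(\mathcal M)$. Then every member of $R_h(\mathcal L)$ pulls back to $R_h(\mathcal M)$, and every member of $\mathrm{Rat}(R_h(\mathcal L))$ pulls back to $\mathrm{Rat}(R_h(\mathcal M))$.*

**Proof** As in Lemma 1 of Kanazawa and Yoshinaka (2023), coincidence on $V$ is preserved by Boolean operations, concatenation and star, because $V$ is closed under substring. The map $K \mapsto K_{u,v}$ preserves regularity and commutes with Boolean operations. For concatenation, locating the point of division gives the finite union

$$(KK')_{u,v} = \bigcup_{u \in Ku'} K'_{u',v} \;\cup \bigcup_{v \in v'K'} K_{u,v'} \;\cup \bigcup_{\kappa(c) = v'u'} K_{u,v'}\, c\, K'_{u',v}.$$

For star, form an automaton with a state for each suffix $u'$ of a code word and a separate state for each prefix $v'$. It has a transition from $u'$ to $v'$ labeled $K_{u',v'}$. It has a transition from $v'$ to $u'$ labeled $\{c\}$ whenever $\kappa(c) \in v'K^*u'$. The state $u'$ is initial if $u \in K^*u'$, and $v'$ is final if $v \in v'K^*$. Every accepted string is in $(K^*)_{u,v}$.

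Conversely, let $w = c_1 \dots c_n$ be nonempty, and divide $u\kappa(w)v$ into nonempty members of $K$. Assign each division point to one of the segments $u, \kappa(c_1), \dots, \kappa(c_n), v$ containing it, assigning the beginning of the string to $u$ and its end to $v$. The factors whose ends are assigned to different segments give transitions of the first kind. The remaining factors are absorbed by the occurrences of $K^*$ in the definition of the automaton. Hence the automaton accepts $(K^*)_{u,v}$, except possibly for $\varepsilon$.

Thus star-free operations pull back to star-free operations, and rational operations to rational operations. The lemma follows by induction on $h$. ■

Call $\kappa$ *comma-free* if every occurrence of a code word $\kappa(c)$ in a string $\kappa(w)$ is the image of an occurrence of $c$ in $w$.

**Lemma 2**

(a) *Let $e \neq f$ be strings over $\Sigma$ of equal length, and let $t_c \in \Sigma^*$ for $c \in \Theta$. There are numbers $n_c$ such that $\kappa(c) = t_c f e^{n_c} f$ defines a comma-free morphism.*

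(b) *If $\kappa$ is comma-free, then $\kappa$ is injective, $\kappa(\Theta^*)$ is star-free, and $K \in H_h(\mathcal L)$ implies $\kappa(K) \in H_h(\{\, \kappa(L) \mid L \in \mathcal L \,\})$.*

**Proof** (a) Let $\lambda = |e|$ and $\tau = \max_c |t_c|$. Choose distinct numbers $n_c \geq \tau + 4$. Let $\alpha, \beta < \lambda$ be the lengths of the longest common suffix and the longest common prefix of $e$ and $f$. In any occurrence of $fe^nf$ with $n \geq 1$, the maximal extension of $e^n$ with period $\lambda$ reaches exactly $\alpha$ letters to the left and $\beta$ letters to the right.

Consider an occurrence of $\kappa(c)$ in $\kappa(w)$. The powers of $e$ displayed in the definition of $\kappa(w)$ leave gaps of length at most $\tau + 2\lambda$. The power $e^{n_c}$ in our occurrence has length at least $\tau + 4\lambda$, so it shares at least $\lambda$ letters with a displayed power $e^{n_{c'}}$. The two powers then have the same maximal extension with period $\lambda$. They therefore occupy the same positions, and $c = c'$.

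(b) Injectivity follows by removing code words from the left. If $C$ is the set of code words, then

$$\kappa(\Theta^*) = \{\varepsilon\} \cup \big(C\Sigma^* - \Sigma^* C\, (\Sigma^+ - C\Sigma^*)\big).$$

Finally, $\kappa$ commutes with union, concatenation and star, and $\kappa(\Theta^* - K) = \kappa(\Theta^*) - \kappa(K)$. ■

### 2.2. Sound Pre-fixed Points

Let $G = (N, \Sigma, P, S)$ be a context-free grammar for $L$. Following Kanazawa and Yoshinaka (2023), call $(X_B)_{B \in N}$ a *sound pre-fixed point* (SPP) of $G$ if (1) holds for every production and $X_S = L$. The languages generated by the nonterminals form the least SPP.

Let $\mathcal Q(L)$ be the class of all quotients $u\backslash L/v$. We put $L$ in $\mathbf{EXREG}^{(h)}$ if some grammar for $L$ has an SPP with all components in $H_h(\mathcal Q(L))$. Then $\mathbf{EXREG} = \bigcup_h \mathbf{EXREG}^{(h)}$, and $\mathbf{EXREG}^{(0)}$ consists of the languages having a grammar with the *star-free closure property*.

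**Example 1** Kanazawa and Yoshinaka (2023, Section 5) examine

$$L = \{\, a^n b^m c^l \mid (n \text{ is odd} \wedge n > m) \vee (n \text{ is even} \wedge n > l) \,\}.$$

They observe that its obvious grammar needs stars, and leave the status of $L$ unresolved. However, $L$ is also generated by

$$
\begin{gathered}
S \to aaS \mid aaScc \mid TC \mid aaTbC \mid aaB \mid aaBc,\\
T \to a \mid aaTbb, \qquad B \to \varepsilon \mid bB, \qquad C \to \varepsilon \mid cC.
\end{gathered}
$$

The nonterminals generate $L$, $(a^*b^* \cap L) - L/b$, $b^*$ and $c^*$, respectively. So $L \in \mathbf{EXREG}^{(0)}$.

As the example shows, a lower bound must rest on a property shared by all grammars for a language. We use the following one.

**Lemma 3** *If $(X_B)_{B \in N}$ is an SPP of a grammar for $L$, and $v \neq \varepsilon$, then $L/v \in \mathrm{Rat}(\{\, X_B \mid B \in N \,\})$.*

**Proof** We construct a finite automaton over $N \cup \Sigma$. Its states are the pairs $(A, v')$, where $A \in N \cup \Sigma$ and $v'$ is a nonempty prefix of $v$. There is a transition reading $\alpha$ from $(A, v_1v_2)$ to $(B, v_1)$ whenever $A \to \alpha B \beta$ is a production and $\beta \Rightarrow^* v_2$. The initial state is $(S, v)$. The final state is $(c,c)$, where $c$ is the first letter of $v$.

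If $\alpha$ is accepted, then $S \Rightarrow^* \alpha v$. Conversely, given a derivation tree for $yv$, follow the path from the root to the first letter of $v$. The symbols branching off to the left form an accepted string $\alpha$ with $\alpha \Rightarrow^* y$.

Substitute $X_B$ for each nonterminal $B$ in the accepted language. The result includes $L/v$, because $X_B$ includes the language generated by $B$. It is included in $L/v$ by repeated use of (1) and the equation $X_S = L$. ■

## 3. The Lower Bound

### 3.1. Blocks

Fix a number $J$ and a finite nonempty alphabet $\Delta$, with a disjoint copy $\tilde\Delta = \{\, \tilde\sigma \mid \sigma \in \Delta \,\}$. We work over

$$\Theta = \Delta \cup \tilde\Delta \cup \{0, 1\} \cup \{\, [_j,\ ]_j,\ \sharp_j \mid 0 \leq j \leq J \,\}.$$

Letters in $\Delta$ have *weight* $1$, letters in $\tilde\Delta$ have weight $-1$, and the others have weight $0$. The weight of a string is the sum of the weights of its letters. A *cut* of a string is one of its ends or a point between adjacent letters. Unless another origin is specified, the *altitude* of a cut is the weight of the prefix before it.

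Let $Z$ be the set of strings of weight $0$. Let $D$ be the set of strings in $Z$ with no negative altitude. Then

$$D = Z - Z\tilde\Delta\Theta^* \in H_0(Z).$$

For $g = \sigma_1 \dots \sigma_\ell \in \Delta^+$, write $\tilde g = \tilde\sigma_\ell \dots \tilde\sigma_1$. A *walk on* $g$ is a string in $D$ with altitudes at most $\ell$, in which every letter leading from altitude $i-1$ to $i$ is $\sigma_i$, and every letter leading from $i$ to $i-1$ is $\tilde\sigma_i$.

We define *blocks of level $j$ on $g$*, for $j \leq J$, together with their *values* in $\{0,1\}$.

- The blocks of level $0$ on any $g \in \Delta^+$ are $[_0\, 0\, ]_0$ and $[_0\, 1\, ]_0$, with values $0$ and $1$.

- Let $j > 0$ be even. Let $g = g_1 \dots g_n$ with all $g_i$ nonempty, and let $x_i$ be a block of level $j-1$ on $g_i$ with value $\beta_i$. Then
$$[_j\; x_1 g_1\, x_2 g_2 \dots x_n g_n\, \tilde g_n \dots \tilde g_1\; ]_j \tag{3}$$
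is a block of level $j$ on $g$. Its value is $\beta_1 + \dots + \beta_n \bmod 2$.

- Let $j$ be odd. Let $g = g_1 \dots g_{2n}$, with $g_i$, $x_i$ and $\beta_i$ as above. Put $m_{n+1} = \varepsilon$ and, for $1 \leq i \leq n$,
$$m_i = x_{2i-1}\, g_{2i-1}\, g_{2i}\; m_{i+1}\; \tilde g_{2i}\, x_{2i}\, \tilde g_{2i-1}\, \sharp_j. \tag{4}$$
Then $[_j\, m_1\, ]_j$ is a block of level $j$ on $g$. Its value is $1$ exactly when
$$\sum_{i=1}^n 2^{i-1}\beta_{2i-1} > \sum_{i=1}^n 2^{i-1}\beta_{2i}. \tag{5}$$

The $x_i$ are the *children* of the block. In both cases $x_i$ starts at altitude $|g_1 \dots g_{i-1}|$ and stays between that altitude and $|g_1 \dots g_i|$. Thus each child has its own range of altitudes, and every block on $g$ is a walk on $g$.

**Lemma 4** *For every $Y \subseteq \Theta^*$ and $j \leq J$, there is a language $T_j \in H_{\lfloor j/2 \rfloor}(Y)$ with the following property. Let $w$ be a block of level $j$ such that the inclusions $D \subseteq Y \subseteq Z$ hold on the substrings of $w$. Then $w \in T_j$ if and only if $w$ has value $1$.*

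**Proof** Let $B_j$ be the star-free set of strings that begin with $[_j$, end with $]_j$, and contain no other occurrence of these two letters. In a block of level $j > 0$, the occurrences of members of $B_{j-1}$ are exactly the children. We define $T_j \subseteq B_j$ inductively, starting with $T_0 = \{[_0\, 1\, ]_0\}$. For $j > 0$, write $T = T_{j-1}$ and $F = B_{j-1} - T$.

If $j$ is even, let $E = \Theta^* - \Theta^* T \Theta^*$ and

$$T_j = B_j \cap ETE\,(TETE)^*.$$

In a factorization of a block according to this expression, the factors taken from $T$ must be exactly the children of value $1$. Such a factorization exists if and only if their number is odd.

If $j$ is odd, define, for $X, X' \in \{T, F\}$,

$$\mathrm{Pair}(X, X') = Y \cap X \Delta \Theta^* X' \tilde\Delta^* \sharp_j.$$

Within a block, a substring in $X\Delta\Theta^*X'\tilde\Delta^*\sharp_j$ starts with some child $x_{2i-1}$ and ends with some $x_{2i'}\tilde g_{2i'-1}\sharp_j$. It has weight $0$ only if $i = i'$. In that case it is $m_i$, which belongs to $D$. Thus $\mathrm{Pair}(X,X')$ picks out the $m_i$ with $x_{2i-1} \in X$ and $x_{2i} \in X'$. Put

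$$T_j = B_j \cap \Theta^* \big(\mathrm{Pair}(T,F) - \Theta^*\, \mathrm{Pair}(F,T)\, \Theta^*\big) \Theta^*.$$

Since the $m_i$ are nested, this says that $(\beta_{2i-1}, \beta_{2i}) = (1,0)$ for some $i$, and that no larger index gives $(0,1)$. That is equivalent to (5). Only the even steps increase star height. ■

### 3.2. Frames

An expression can compare an altitude inside a block with an altitude outside it. The contexts in which we compare blocks must take this into account.

A *$k$-frame* is a string $\pi$ over $\Theta \cup \{\square, \uparrow, \downarrow\}$ with exactly one $\square$ and at most $k$ arrows, subject to the following condition. Give $\square, \uparrow, \downarrow$ the weights $0, 1, -1$, and measure altitudes from $\square$. Then the symbols leading between altitudes $0$ and $1$, in either direction, must be exactly the arrows.

For a nonempty walk $x$ on $g$, let $\pi[x,g]$ be obtained by replacing $\square$ with $x$, each $\uparrow$ with $g$, and each $\downarrow$ with $\tilde g$. Measured from the start of $x$, the inserted letters lie at altitudes from $0$ to $|g|$. Every other letter lies entirely at or below $0$, or entirely at or above $|g|$.

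We use two standard facts about monadic second-order (MSO) logic over a finite relational signature (see Makowsky, 2004). There are finitely many theories of any given quantifier rank $\rho$. Moreover, the rank-$\rho$ theory of a disjoint union of two structures is determined by their rank-$\rho$ theories.

**Lemma 5** *Let $\mathcal F$ be a finite subset of the extended regular closure of $\{Z\}$, and let $k \geq 0$. There is a finite set $\Pi$ of $k$-frames such that every $k$-frame $\pi$ has a representative $\pi' \in \Pi$ satisfying*

$$\pi[x,g] \in K \iff \pi'[x,g] \in K$$

*for all $K \in \mathcal F$, all $g \in \Delta^+$, and all nonempty walks $x$ on $g$.*

**Proof** View a nonempty string as a structure on its letter occurrences, with their order, their labels, and a binary relation $\zeta$. Here $\zeta(p,q)$ means that the altitude just before $p$ equals the altitude just after $q$. For each $K$ in the extended regular closure of $\{Z\}$, some MSO formula says that the substring from $p$ through $q$ belongs to $K$. This follows by induction on $K$: for $Z$ use $\zeta$, for concatenation quantify over a point of division, and for star quantify over a set of such points. Let $\rho$ bound the ranks of the resulting sentences for the members of $\mathcal F$.

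Divide $\pi[x,g]$ into two structures, each with the induced order, labels and relation $\zeta$.

- The *outer* structure consists of the letters inherited from $\pi$. Add unary predicates recording how many of the special symbols $\square, \uparrow, \downarrow$ precede a letter in $\pi$.
- The *inner* structure consists of the inserted letters. Add unary predicates recording which of the at most $k+1$ special symbols a letter comes from.

In both, also mark whether the altitude before or after a letter is $0$, and whether it is $|g|$.

The outer structure depends only on $\pi$, since the substitution just adds $|g|-1$ to its positive altitudes. The inner structure depends only on $x$, $g$ and the sequence of special symbols in $\pi$. The structure of $\pi[x,g]$ is recovered from their disjoint union by quantifier-free definitions depending only on $k$ and $\Theta$. Indeed, the added predicates determine the order between the two parts. They also determine $\zeta$ between the parts, because the only altitudes the parts can share are $0$ and $|g|$.

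Consequently two frames are interchangeable if they have the same sequence of special symbols and their outer structures have the same rank-$\rho$ theory (or are both empty). Choose one frame for each of the finitely many possibilities. ■

### 3.3. Indistinguishable Blocks

We need a lower bound for each kind of gate. For parity we use the theorem of Ajtai (1983) and Furst et al. (1984): for every depth $d$ and polynomial $p$, there are arbitrarily large $n$ for which no circuit of unbounded fan-in AND, OR and NOT gates, of depth at most $d$ and size at most $p(n)$, computes the parity of $n$ bits.

For comparison we use an elementary fact about the Boolean hierarchy in communication complexity (for that subject, see Halstenberg and Reischuk, 1990; Pitassi et al., 2019). We claim no novelty for it, but include a proof. A *rectangle* is a Cartesian product of two sets.

**Lemma 6** *Let $t, p \geq 1$ and $N \geq 2(4tp)^t$. Suppose that each of $S_1, \dots, S_t \subseteq \{0, \dots, N-1\}^2$ is a union of at most $p$ rectangles. Then there are pairs $(x,y)$ and $(x',y')$ with $x \leq y$ and $x' > y'$ that belong to exactly the same sets $S_i$.*

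**Proof** Suppose not. List the rows and columns in the order row $0$, column $0$, row $1$, column $1$, and so on. Then $x \leq y$ if and only if row $x$ precedes column $y$. A *staircase* is a subsequence in which rows and columns alternate. Two neighbors in a staircase determine a cell, which we call a *step*. Consecutive steps give opposite outcomes of the comparison.

Take a staircase of length $m \geq 3$. Call $S_i$ *full* if it contains every cell formed by a row and a column of the staircase. Of any two consecutive steps, at least one belongs to a set that is not full, since otherwise they would belong to the same sets. There are thus at least $\lfloor (m-1)/2 \rfloor \geq m/4$ such steps. At least $m/(8tp)$ of them give the same outcome and lie in one rectangle of one set that is not full. Their rows and columns form a staircase of length at least $m/(4tp)$, for which at least one more set is full.

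Starting from length $2N$, after at most $t$ rounds we have a staircase of length at least $3$ for which every set is full. Two consecutive steps then give a contradiction. ■

Let $\mathcal C_0$ consist of $Z$, $\varnothing$, $\{\varepsilon\}$ and the sets $\{c\}$ for $c \in \Theta$. For $j > 0$, put

$$\mathcal C_j = \begin{cases} \mathrm{Rat}(\mathcal C_{j-1}) & \text{if } j \text{ is odd},\\ \mathrm{SF}(\mathcal C_{j-1}) & \text{if } j \text{ is even.} \end{cases}$$

Since $\mathrm{REG} \subseteq \mathcal C_1$, we have

$$R_h(Z) \subseteq \mathcal C_{2h+2}, \qquad \mathrm{Rat}(R_h(Z)) \subseteq \mathcal C_{2h+3}. \tag{6}$$

Two blocks $x^0, x^1$ of the same level on $g$ are *$(\mathcal F, k)$-twins* if

- they have values $0$ and $1$, respectively;
- one is obtained from the other by changing some letters $0$ to $1$ and some letters $1$ to $0$; and
- $\pi[x^0,g] \in K \iff \pi[x^1,g] \in K$ for every $K \in \mathcal F$ and every $k$-frame $\pi$.

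**Lemma 7** *For every $j \leq J$, every finite $\mathcal F \subseteq \mathcal C_j$, and every $k$, there is an $\ell \geq 1$ such that there are $(\mathcal F, k)$-twins of level $j$ on every $g \in \Delta^\ell$.*

**Proof** We use induction on $j$. For $j = 0$, take $\ell = 1$ and the two blocks of level $0$. They have equal weight and length $3$, so no member of $\mathcal C_0$ separates them in any frame.

Let $j > 0$. We may assume that $\mathcal F$ is nonempty. Choose a finite $\mathcal F'$ with $\mathcal C_0 \subseteq \mathcal F' \subseteq \mathcal C_{j-1}$ from which all members of $\mathcal F$ are built, by rational operations if $j$ is odd and by star-free operations if $j$ is even. The induction hypothesis for $\mathcal F'$ and $k+2$ gives a length $\ell'$. Fix a pair of $(\mathcal F', k+2)$-twins of level $j-1$ on each string in $\Delta^{\ell'}$. Let $\Pi$ be given by Lemma 5 for $\mathcal F$ and $k$, and let $t = |\Pi|\,|\mathcal F|$.

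For a number $n$ to be chosen below, let $r = n$ if $j$ is even and $r = 2n$ if $j$ is odd. Put $\ell = r\ell'$. Given $g \in \Delta^\ell$, write $g = g_1 \dots g_r$ with $|g_i| = \ell'$, and let $x_i^0, x_i^1$ be the twins fixed on $g_i$. For $\beta \in \{0,1\}^r$, let $w(\beta)$ be the block of level $j$ on $g$ with children $x_i^{\beta_i}$. Consider the $t$ sets

$$S_{\pi,K} = \{\, \beta \mid \pi[w(\beta), g] \in K \,\} \qquad (\pi \in \Pi,\ K \in \mathcal F).$$

By Lemma 5, it suffices to find $\beta, \beta'$ that belong to the same sets $S_{\pi,K}$ and give blocks of different values.

For a fixed $\pi \in \Pi$, write $z(\beta) = \pi[w(\beta), g]$. Its length is independent of $\beta$ and is $O(n)$. Here and below, the implied constants depend on neither $n$ nor $g$.

*Claim.* For any cuts $p \leq q$ of $z(\beta)$, there is a set $I(p,q)$ of at most two indices such that, for every $K' \in \mathcal F'$, whether the substring between $p$ and $q$ belongs to $K'$ depends only on the bits $\beta_i$ with $i \in I(p,q)$.

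To prove this, define the *pieces of $i$* to be the $i$th child, the two strings $g_i$ and $\tilde g_i$ displayed in (3) or (4), and the corresponding copy of $g_i$ or $\tilde g_i$ in each string inserted for an arrow of $\pi$. No two pieces overlap. Let $I(p,q)$ consist of the indices having a piece with $p$ or $q$ strictly inside it.

Suppose $i \notin I(p,q)$. Each piece of $i$ then lies entirely inside or entirely outside the substring. If the $i$th child lies outside, $\beta_i$ is irrelevant. If it lies inside, replace it with $\square$, and replace the other pieces of $i$ in the substring with arrows. Call the result $\pi'$. Measured from the start of the $i$th child, the pieces replaced with arrows lead from altitude $0$ to $\ell'$ or back. Every letter outside the pieces of $i$ lies entirely at or below $0$, or entirely at or above $\ell'$. Hence $\pi'$ is a $(k+2)$-frame, and the substring is $\pi'[x_i^{\beta_i}, g_i]$. Since $x_i^0$ and $x_i^1$ are twins, changing $\beta_i$ does not affect membership in $K'$, whatever the other bits are. This proves the claim.

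*Case 1.* $j$ is even. Fix a star-free expression over $\mathcal F'$ for each $K \in \mathcal F$. Evaluate it on $z(\beta)$ by a circuit with a gate for each subexpression and each pair of cuts, as in Kanazawa and Yoshinaka (2023, Section 3.1). A concatenation becomes an OR of $O(n)$ AND gates. By the claim, an atom from $\mathcal F'$ becomes a function of at most two bits of $\beta$. Thus each $S_{\pi,K}$ has a circuit of depth $O(1)$ and size $O(n^3)$.

If membership in these $t$ sets determined the value of $w(\beta)$, then parity would also have a circuit of depth $O(1)$ and size $O(n^3)$. Choose $n$ for which this is impossible. Since the bounds do not depend on $g$, the required $\beta, \beta'$ exist for every $g$.

*Case 2.* $j$ is odd. Identify $\beta$ with the pair of numbers compared in (5). For each $K \in \mathcal F$, fix an automaton for $K$ with labels in $\mathcal F'$. Let $\mu$ be the cut of $z(\beta)$ between the strings $g_{2n}$ and $\tilde g_{2n}$ displayed in $m_n$. The odd-numbered children lie to its left, and the even-numbered children to its right.

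An accepting run on $z(\beta)$ has exactly one transition that reads from a cut $p < \mu$ to a cut $q \geq \mu$. Fix this transition, the cuts $p$ and $q$, and the bits indexed by $I(p,q)$. There are $O(n^2)$ choices. By the claim, a choice determines whether the transition can read the substring between $p$ and $q$. If it can, then $\beta$ admits an accepting run consistent with the choice exactly when

- $\beta$ has the prescribed bits;
- the prefix before $p$ can lead from an initial state to the source of the transition; and
- the suffix after $q$ can lead from its target to a final state.

The second condition involves only odd-numbered bits, and the third only even-numbered bits. Together the conditions define a rectangle. Hence each $S_{\pi,K}$ is a union of $O(n^2)$ rectangles. Since $t$ is fixed, Lemma 6 applies with $N = 2^n$ once $n$ is large enough, independently of $g$. It supplies $\beta$ and $\beta'$. ■

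For an infinite string $\gamma \in \Delta^\omega$, let $V_\gamma$ be the set of substrings of walks on nonempty prefixes of $\gamma$.

**Theorem 8** *Let $j \leq J$ and $\gamma \in \Delta^\omega$. Suppose that, among the blocks of level $j$ on prefixes of $\gamma$, the language $K$ contains exactly those of value $1$. Then $K$ does not coincide on $V_\gamma$ with any member of $\mathcal C_j$.*

**Proof** Given $K' \in \mathcal C_j$, Lemma 7 provides $(\{K'\}, 0)$-twins on a prefix of $\gamma$. Both lie in $V_\gamma$, and exactly one is in $K$. The frame $\square$ shows that both or neither are in $K'$. ■

## 4. Word Problems

Let $\varphi\colon \Sigma^* \to M$ be a morphism into a monoid. We call $\varphi^{-1}(1)$ its *identity language*. The word problem of a finitely generated group is an identity language. So are the Dyck language and the language $O_1 = \{\, x \in \{a,b\}^* \mid |x|_a = |x|_b \,\}$.

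**Theorem 9** *Let $W$ be a nonregular identity language. For every $h \geq 0$, some language in $H_{h+1}(W)$ is not in $R_h(W)$. In particular, $H_h(W) \subsetneq H_{h+1}(W)$.*

**Proof** Let $W = \varphi^{-1}(1)$, where we may assume that $\varphi\colon \Sigma^* \to M$ is onto. There are $x, y \in W$ with $xy \neq yx$. Otherwise all members of $W$ would be powers of one string, their exponents would form a submonoid of $\mathbb N$, and $W$ would be regular. Put $e = xy$ and $f = yx$.

Let $J = 2h+2$. We shall choose $\Delta$, an infinite string $\gamma \in \Delta^\omega$, and strings $t_c$ for $c \in \Theta$, always taking $t_c = \varepsilon$ when $c$ has weight $0$. Lemma 2(a) then gives a comma-free $\kappa$. The morphism $\psi = \varphi \circ \kappa$ satisfies $\psi(c) = \varphi(t_c)$. Writing $Y = \kappa^{-1}(W) = \psi^{-1}(1)$, we want the following:

(i) the inclusions $D \subseteq Y \subseteq Z$ hold on $V_\gamma$;

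(ii) $W$ pulls back to $H_0(Z)$ with respect to $\kappa$ and $V_\gamma$.

*Case 1.* There are $P, Q \in M$ with $PQ = 1 \neq QP$. Such elements generate a bicyclic monoid, that is, the elements $Q^iP^j$ for $i, j \geq 0$ are all distinct (Clifford and Preston, 1961, Lemma 1.31). Take $\Delta = \{\sigma\}$ and $\gamma = \sigma^\omega$, and choose $t_\sigma, t_{\tilde\sigma}$ with images $P, Q$.

The sets

$$D_{i,j} = (D\tilde\sigma)^i D (\sigma D)^j$$

partition $\Theta^*$. Each lies in $H_0(Z)$, and $\psi$ has the constant value $Q^iP^j$ on $D_{i,j}$. Hence $Y = D$, which gives (i). Also, each $W_{u,v}$ is a union of sets $D_{i,j}$.

To see that this union is finite, write $\kappa(c) = u_0u$ and $\kappa(c') = vv_0$. For $w \in W_{u,v}$ we have $\psi(cwc') = \varphi(u_0v_0)$. So all these strings $cwc'$ lie in a single $D_{i,j}$. Deleting a letter from an end of a string changes each of the two indices by at most one. This gives (ii).

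*Case 2.* In $M$, $PQ = 1$ always implies $QP = 1$. Let $\Delta$ be the set of letters occurring in members of $W$. If $z\sigma z' \in W$, then $\sigma z'z$ and $z'z\sigma$ are in $W$. Hence $\varphi(\Delta^*)$ is a group. It is infinite, since otherwise $W$ would be regular. Take $t_\sigma = \sigma$, and choose $t_{\tilde\sigma} \in \Delta^*$ with image $\varphi(\sigma)^{-1}$. All code words then lie in $\Delta^*$.

Call a string in $\Delta^*$ *geodesic* if no shorter string in $\Delta^*$ has the same image. There are infinitely many geodesics, and they are closed under substring. By König's lemma, there is a $\gamma = \gamma_1\gamma_2\dots$ all of whose finite substrings are geodesic. If $w$ is a substring of a walk on a prefix of $\gamma$, leading from altitude $i$ to altitude $i'$, then

$$\psi(w) = \varphi(\gamma_1 \dots \gamma_i)^{-1}\, \varphi(\gamma_1 \dots \gamma_{i'}).$$

This is $1$ if and only if $i = i'$. So $Y$ and $Z$ coincide on $V_\gamma$, which gives (i).

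Next, $W_{u,v} = \psi^{-1}(s)$, where $s = \varphi(u)^{-1}\varphi(v)^{-1}$. We claim that on $V_\gamma$ this set coincides with the finite union of the sets

$$
\begin{aligned}
&Z\sigma_1 Z \dots \sigma_d Z && \text{for geodesics } \sigma_1 \dots \sigma_d \text{ with image } s,\\
&Z\tilde\sigma_d Z \dots \tilde\sigma_1 Z && \text{for geodesics } \sigma_1 \dots \sigma_d \text{ with image } s^{-1}.
\end{aligned}
$$

A member of $V_\gamma$ in one of these sets has image $s$, because its substrings in $Z$ have image $1$. Conversely, let $w \in V_\gamma$ have image $s$ and lead from altitude $i$ to $i'$. Mark the letters at which it first reaches each successive altitude on the way to $i'$. They spell $g$ or $\tilde g$, where $g$ is the part of $\gamma$ between the two altitudes, and the unmarked stretches lie in $Z$. So $w$ is in one of the listed sets. This gives (ii).

In either case, take $T_J \in H_{h+1}(Y)$ from Lemma 4, and let $K = \kappa(T_J)$. Since $\kappa(Y) = W \cap \kappa(\Theta^*)$, Lemma 2(b) gives $K \in H_{h+1}(W)$. Suppose $K \in R_h(W)$. By (ii) and Lemma 1, $T_J = K_{\varepsilon,\varepsilon}$ coincides on $V_\gamma$ with a member of $R_h(Z) \subseteq \mathcal C_J$. By (i) and Lemma 4, this contradicts Theorem 8. ■

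**Corollary 10** *Star height relative to an identity language $W$ is bounded on the extended regular closure of $\{W\}$ if and only if $W$ is regular. For the word problem of a finitely generated group, it is bounded if and only if the group is finite.*

**Proof** One direction is Theorem 9. If $W$ is regular, so is every member of its closure, and every regular language has generalized star height at most three (OpenAI, 2026). A word problem is regular exactly when the group is finite, since its left quotients correspond bijectively to the group elements. ■

This corollary is the only place where we use the bound of three.

## 5. Separation

We now return to grammars. Throughout this section, $\Delta = \{\sigma\}$. The next lemma holds over any alphabet consisting of $\sigma$, $\tilde\sigma$ and letters of weight $0$, with $D$ defined as before.

**Lemma 11** *The class $H_h(D)$ is closed under quotients. If $K \subseteq D$ and $K \in H_h(D)$, there is a finite set of context-free productions whose nonterminals generate members of $H_h(D)$, such that both $K$ and $D$ are unions of these generated languages.*

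**Proof** A left or right quotient of $D$ by a letter is one of $\varnothing$, $D$, $D\sigma D$ and $D\tilde\sigma D$. Quotients commute with Boolean operations. The usual rules for concatenation and star, such as $c\backslash X^* = (c\backslash X)X^*$, do not increase height. This proves the first assertion.

Treat $\sigma$ as a call and $\tilde\sigma$ as a return. Then $D$ is a visibly pushdown language, and these languages are closed under Boolean operations, concatenation and star (Alur and Madhusudan, 2004). So some visibly pushdown automaton accepts $K$. A string in $D$ acts on this automaton through a relation between states, without inspecting or changing the stack it finds. Hence the syntactic congruence of $K$ divides $D$ into finitely many classes. Write $\langle x \rangle \subseteq D$ for the class of $x$. Any two classes are separated by a quotient of $K$. Each class is therefore the intersection of $D$ with a Boolean combination of such quotients, and lies in $H_h(D)$.

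Use the classes as nonterminals, with productions

$$\langle \varepsilon \rangle \to \varepsilon, \qquad \langle c \rangle \to c, \qquad \langle xy \rangle \to \langle x \rangle \langle y \rangle, \qquad \langle \sigma x \tilde\sigma \rangle \to \sigma \langle x \rangle \tilde\sigma,$$

for $x, y \in D$ and letters $c$ of weight $0$. By induction on derivations, a class generates only its own members. By induction on length, it generates all of them. ■

The separating language will contain a padded copy of a hard language $K$. A second component hides this copy whenever the padding is longer than the context, so finitely many quotients reveal nothing about it. A longer context does reveal it, and Lemma 3 then recovers $K$ from any SPP.

**Theorem 12** *For every $h \geq 0$, there is a context-free language $L_h \subseteq \{a,b\}^*$ in $\mathbf{EXREG}^{(h+1)}$ such that no grammar for $L_h$ has an SPP with all components in $R_h(\mathcal Q(L_h))$. In particular, $\mathbf{EXREG}^{(h)} \subsetneq \mathbf{EXREG}^{(h+1)}$.*

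**Proof** Let $J = 2h+3$. Take $T_J$ from Lemma 4 with $Y = D$, and put $K = D \cap T_J$. By Lemma 4, Theorem 8 and (6),

$$K \in H_{h+1}(D), \qquad K \notin \mathrm{Rat}(R_h(Z)). \tag{7}$$

Let $\mathsf p, \mathsf q, \mathsf d, \mathsf u$ be new letters, and put $\hat\Theta = \Theta \cup \{\mathsf p\}$, where $\mathsf p$ has weight $0$. Let $\eta\colon \hat\Theta^* \to \Theta^*$ erase $\mathsf p$, and write $\hat K = \eta^{-1}(K)$ and $\hat D = \eta^{-1}(D)$. Define

$$
\begin{aligned}
U &= \{\, \mathsf p^i y\, \mathsf q^i \mid i \geq 0,\ y \in \hat\Theta^* \,\},\\
L &= \hat K \mathsf q^* \;\cup\; \hat\Theta^* \mathsf p\, U \;\cup\; \mathsf d \hat D \;\cup\; \mathsf u\, U.
\end{aligned}
\tag{8}
$$

The second component consists of the strings $y\mathsf q^i$ such that $y \in \hat\Theta^*$ contains $\mathsf p^{i+1}$. By Lemma 2(a), there is a comma-free morphism $\iota$ from strings over the alphabet of $L$ to $\{a,b\}^*$. Put $L_h = \iota(L)$.

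*The upper bound.* The map $\eta^{-1}$ commutes with Boolean operations and concatenation, takes finite languages to star-free ones, and satisfies $\eta^{-1}(X^*) = \mathsf p^* \cup (\eta^{-1}(X))^*$. Hence $\hat K \in H_{h+1}(\hat D)$. Apply Lemma 11 over $\hat\Theta$, and add the productions

$$
\begin{aligned}
S &\to \langle x \rangle C \mid A\, \mathsf p\, B \mid \mathsf d\, \langle y \rangle \mid \mathsf u\, B && (x \in \hat K,\ y \in \hat D),\\
A &\to \varepsilon \mid cA && (c \in \hat\Theta),\\
B &\to A \mid \mathsf p\, B\, \mathsf q,\\
C &\to \varepsilon \mid \mathsf q\, C.
\end{aligned}
$$

The new nonterminals $S, A, B, C$ generate $L$, $\hat\Theta^*$, $U$ and $\mathsf q^*$. Thus every nonterminal generates a member of $H_{h+1}(\{L, \hat D, U\})$. Apply $\iota$ to the terminals. By comma-freeness,

$$\iota(\hat D) = \iota(\mathsf d)\backslash L_h, \qquad \iota(U) = \iota(\mathsf u)\backslash L_h.$$

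By Lemma 2(b), the resulting grammar for $L_h$ has its least SPP in $H_{h+1}(\mathcal Q(L_h))$.

*The lower bound.* Suppose that some grammar for $L_h$ has an SPP with components in $R_h(\mathcal Q(L_h))$. These components lie in $R_h(\mathcal Q)$ for some finite set $\mathcal Q$ of quotients $s\backslash L_h/t$. Choose $m \geq 1$ greater than $|st|$ for all of them. Define morphisms on $\Theta^*$ by

$$\lambda(c) = c\, \mathsf p^m, \qquad \kappa = \iota \circ \lambda.$$

We show that every member of $\mathcal Q$ pulls back to $R_0(Z)$ with respect to $\kappa$ and $V = \Theta^*$. The sets to consider are

$$X = \{\, w \in \Theta^* \mid su\, \kappa(w)\, vt \in L_h \,\},$$

where $|st| < m$, and $u$ and $v$ are a suffix and a prefix of code words of $\kappa$. Adding or removing $\varepsilon$ does not affect membership in $R_0(Z)$. So we consider only nonempty $w$, and may assume that $X$ contains one. Comma-freeness of $\iota$ then gives $su = \iota(s')$ and $vt = \iota(t')$ for some fixed $s', t'$. The condition on $w$ becomes

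$$s'\lambda(w)t' \in L.$$

The string $\iota(\mathsf q)$ occurs in neither $u$ nor $v$, again by comma-freeness. So the image of each $\mathsf q$ in $s'$ or $t'$ uses a letter of $s$ or $t$. It follows that $s'\lambda(w)t'$ has a fixed number $i < m$ of occurrences of $\mathsf q$. We examine the components of (8).

- If $s'\lambda(w)t'$ lies in the first component, it also lies in the second, since $\lambda(w)$ contains $\mathsf p^m$ and $m \geq i+1$. So the first component can be disregarded.
- The second and fourth components are regular when restricted to strings with exactly $i$ occurrences of $\mathsf q$. They give regular conditions on $w$.
- The third component gives a condition that is either unsatisfiable or equivalent to membership of $w$ in a fixed quotient of $D$. By Lemma 11, this quotient is in $H_0(D) \subseteq H_0(Z)$.

Hence $X \in R_0(Z)$, as required.

By Lemma 3, the language $L' = L_h/\iota(\mathsf q^m)$ belongs to $\mathrm{Rat}(R_h(\mathcal Q))$. Lemma 1 therefore gives

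$$L'_{\varepsilon,\varepsilon} = \{\, w \in \Theta^* \mid \lambda(w)\, \mathsf q^m \in L \,\} \in \mathrm{Rat}(R_h(Z)).$$

But $\lambda(w)$ does not contain $\mathsf p^{m+1}$, so $\lambda(w)\mathsf q^m$ can belong only to the first component of (8). Thus $L'_{\varepsilon,\varepsilon} = K$, contradicting (7). ■

**Corollary 13** *With suitable parameters, Algorithm 1 of Kanazawa and Yoshinaka (2023) learns $L_h$. If its nonterminals are restricted to star height at most $h$, it does not converge to a grammar for $L_h$, whatever the parameters and the positive presentation. This remains true if arbitrary regular languages are admitted as atoms.*

**Proof** The first assertion follows from $L_h \in \mathbf{EXREG}$ and their Lemma 4 and Theorem 6, which show that the algorithm learns each member of **EXREG** for suitable parameters.

Suppose that the restricted learner converges to a grammar for $L_h$. Its nonterminals are guarded expressions, so they denote sets of substrings of members of $L_h$. Every such substring eventually appears in the data. A production that is retained forever therefore satisfies (1). The start symbol denotes $L_h$, so the denotations form an SPP with components in $R_h(\mathcal Q(L_h))$. This contradicts Theorem 12. ■

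## 6. Discussion

The Kleene star cannot be removed from the descriptions of nonterminals, and no bound can be put on its nesting without losing languages. Two letters are the fewest for which this can happen. A context-free language over one letter is regular, and a regular language has a grammar whose nonterminals generate its left quotients.

Theorem 9 also shows that the collapse of generalized star height does not relativize. It fails even with the Dyck language as the only additional atom, when every definable language is visibly pushdown. The argument says nothing about whether one level of stars suffices for regular languages, since it needs the oracle to match unboundedly many pairs of digits.

Two questions remain. The grammars in Theorem 12 are ambiguous, because the construction depends on the overlap of two components of (8). We do not know whether (2) is strict within the unambiguous context-free languages. Also, Corollary 10 concerns identity languages only. It would be interesting to determine which other context-free oracles give unbounded star height.
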